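\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fp}{\mathcal{F}_{+}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of strong consistency in nonparametric inference for Poisson-Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van der Jagt, Jongbloed and Vittorietti introduced two nonparametric estimators for the distribution function $F$ of the weights in a Poisson-Laguerre tessellation, and showed that they are strongly consistent. We give a short proof which covers both. Each estimator is compared with the Horvitz-Thompson estimator that would be available if the sampling bias were known. The latter converges by the ergodic theorem. It has the same jump locations as the actual estimator, and one elementary lemma shows that the ratios of the jumps tend to one. The proof needs no identifiability theorem, no compactness argument and no additional assumption on $F$. It gives uniform convergence on bounded intervals.
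\end{abstract}

\section{Introduction}

Laguerre tessellations are weighted Voronoi tessellations which are used to model cellular materials such as foams \cite{Lautensack}. Their generators are pairs $(x,h)$, consisting of a location $x\in\RR^d$ and a weight $h>0$. When the generators form a Poisson process one speaks of a Poisson-Laguerre tessellation, see \cite{LZ} and \cite{GW}. In the stationary case the model has a single parameter, the distribution function $F$ of the weights. Generators with large weights tend to have small or empty cells, so the weights which can be observed form a biased sample. Moreover, the bias depends on $F$. A related problem, estimation from the exposed points of a Boolean model, was studied in \cite{MC}.

Van der Jagt, Jongbloed and Vittorietti \cite{JJV} proposed two estimators for $F$, each defined through a nonlinear integral equation. The first, $\hat F_n^0$, is defined for $d\geq2$ and uses the generators which lie in their own cell. The second, $\hat F_n$, is defined for $d=2$ and also uses the areas of the cells. The main result of \cite{JJV}, Theorems 8 and 13 there, is that almost surely both estimators converge to $F$ at every point as the observation window grows. That paper also treats a stereological estimator, which takes a consistent estimator for $F$ as its input and which we do not revisit. Later work concerns the recovery of the generators from the cells \cite{JJV2}, and central limit theorems for empirical processes such as the one from which $\hat F_n^0$ is computed \cite{BGH}. We know of no other proof of the consistency result.

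For each estimator, the proof in \cite{JJV} passes from convergence of the data to convergence of the estimator in three steps. The integral operator is shown to be injective by a Gr\"onwall inequality (Theorems 4 and 11). It is shown to be continuous (Lemmas 3 and 6). Finally, the estimator is truncated, and Helly's selection principle provides subsequences whose limits are then identified. The Gr\"onwall bound does not give consistency directly, because its constant depends on both functions being compared, and the estimator is not known in advance to stay bounded.

In this paper all three steps, for both estimators, are replaced by Lemma \ref{lem_comparison}. We divide each observation by its true sampling bias. The resulting function cannot be computed from the data, but it is a spatial average with mean $F$. The actual estimator divides the same observations by an estimated bias. As long as the ratio of the two biases is near one, the estimator is therefore near $F$. In turn, the ratio at $z$ is controlled by the integrated error of the estimator before $z$. These two facts combine into a bound whose constants involve only the true $F$ and the length of the interval.

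The weighting is that of Horvitz and Thompson \cite{HT}; see \cite{FPY} for weighting of this kind in the edge correction of tessellation data. Lemma \ref{lem_comparison} is proved by the usual continuity argument for differential inequalities, as in section 1.3 of \cite{Tao}. The idea of using a Gr\"onwall estimate in this problem is due to \cite{JJV}. The computations in Lemmas \ref{lem_p}, \ref{lem_area} and \ref{lem_m} also appear there, and we include their proofs. The one substantial result which we use without proof is the spatial ergodic theorem, which \cite{JJV} uses as well.

Section \ref{sec_prelim} fixes the notation and section \ref{sec_model} describes the model. Section \ref{sec_first} contains the comparison lemma and the consistency of $\hat F_n^0$. In section \ref{sec_second} the same lemma is applied to $\hat F_n$. Two routine proofs are collected in Appendix \ref{app_proofs}.

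\section{Preliminaries}\label{sec_prelim}

We write $\nu_d$ for Lebesgue measure on $\RR^d$, $\kappa_d$ for the volume of the unit ball, and $(a)_+=\max\{a,0\}$. The set $\Fp$ consists of the non-decreasing, right-continuous functions $H:[0,\infty)\to[0,\infty)$ with $H(0)=0$. These may be unbounded and may have jumps, which are denoted by $\Delta H(h)=H(h)-H(h-)$. Stieltjes integrals $\int_0^z$ are taken over $(0,z]$. For $R>0$ we put $\Vert f\Vert_R:=\sup_{0\leq z\leq R}|f(z)|$.

Let $\mathbf N$ be the space of locally finite counting measures on $\RR^d\times(0,\infty)$, with its usual $\sigma$-algebra. A simple counting measure is identified with its support, and $\delta_{(x,h)}$ is the unit mass at $(x,h)$. The shift $S_v$, $v\in\RR^d$, moves every point $(x,h)$ to $(x-v,h)$. The observation windows $W_1\subset W_2\subset\dots$ form a convex averaging sequence: they are compact convex subsets of $\RR^d$, of positive volume, whose inradii tend to infinity.

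\section{Poisson-Laguerre tessellations}\label{sec_model}

Fix $d\geq2$ and a non-zero $F\in\Fp$, and let $\mathbb F$ be the measure with $\mathbb F((0,z])=F(z)$. Let $\eta$ be a Poisson process on $\RR^d\times(0,\infty)$ whose intensity measure is $\nu_d\times\mathbb F$. The Laguerre cell of $(x,h)$ with respect to $\psi\in\mathbf N$ is
\[
C((x,h),\psi):=\left\{y\in\RR^d:\Vert y-x\Vert^2+h\leq\Vert y-x'\Vert^2+h'\text{ for all }(x',h')\in\psi\right\}.
\]
This set does not change if $(x,h)$ is added to $\psi$, and $C((x,h),\psi)=x+C((0,h),S_x\psi)$. The non-empty cells $C((x,h),\eta)$ with $(x,h)\in\eta$ make up the Poisson-Laguerre tessellation.

For $H\in\Fp$ and $u\geq0$ define
\begin{equation}\label{eq_p}
p_H(u):=\exp\left(-\kappa_d\int_0^u(u-t)^{\frac d2}\,\dd H(t)\right)
=\exp\left(-\frac{d\kappa_d}{2}\int_0^u(u-t)^{\frac d2-1}H(t)\,\dd t\right).
\end{equation}
The two expressions agree by Fubini's theorem. The function $p_H$ is positive, continuous and non-increasing, and $p_H(u)$ depends only on the values of $H$ on $[0,u)$.

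\begin{lemma}\label{lem_p}
For $h>0$ and $y\in\RR^d$,
\begin{equation}\label{eq_void}
\PP\big(y\in C((0,h),\eta)\big)=p_F\big(h+\Vert y\Vert^2\big).
\end{equation}
Moreover, for $H\in\Fp$ and $0\leq z\leq R$,
\begin{equation}\label{eq_lip}
|p_H(z)-p_F(z)|\leq c_R\int_0^z|H(t)-F(t)|\,\dd t,\qquad c_R:=\frac{d\kappa_d}{2}R^{\frac d2-1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=h+\Vert y\Vert^2$. The event in (\ref{eq_void}) says that $\eta$ has no point in $\{(x,t):\Vert x-y\Vert^2<u-t\}$. This set has intensity measure $\kappa_d\int_0^u(u-t)^{d/2}\,\dd F(t)$, which gives (\ref{eq_void}). For (\ref{eq_lip}), apply $|e^{-a}-e^{-b}|\leq|a-b|$, valid for $a,b\geq0$, to the last expression in (\ref{eq_p}).
\end{proof}

\section{The estimator based on a dependent thinning}\label{sec_first}

\subsection{Definition of the estimator}

The generators which lie in their own cell are counted by
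\[
\hat G_n(z):=\frac1{\nu_d(W_n)}\sum_{(x,h)\in\eta}\one_{W_n}(x)\one_{(0,z]}(h)\one\{x\in C((x,h),\eta)\}.
\]
By (\ref{eq_void}), a generator of weight $h$ lies in its own cell with probability $p_F(h)$. This explains the following definition, which is Definition 6 in \cite{JJV}.

\begin{definition}[First estimator]
The estimator $\hat F_n^0$ is the solution $H\in\Fp$ of
\[
\int_0^zp_H(h)\,\dd H(h)=\hat G_n(z),\qquad z\geq0.
\]
\end{definition}

Since $p_H>0$, this equation is equivalent to
\begin{equation}\label{eq_first}
\dd H=\frac{\dd\hat G_n}{p_H}.
\end{equation}
The step function $\hat G_n$ has finitely many jumps in each bounded interval, say at $h_1<h_2<\dots$. Thus (\ref{eq_first}) says that $H$ is a step function with jumps $\Delta H(h_i)=\Delta\hat G_n(h_i)/p_H(h_i)$. As $p_H(h_i)$ is determined by the earlier jumps, there is exactly one solution.

\subsection{Consistency}

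We use the ergodic theorem in the following standard form.

\begin{theorem}[Spatial ergodic theorem]\label{thm_ergodic}
Let $g:\mathbf N\times(0,\infty)\to[0,\infty]$ be measurable, and suppose that $\lambda:=\int_0^\infty\EE\,g(\eta+\delta_{(0,h)},h)\,\dd F(h)$ is finite. Then
\[
\frac1{\nu_d(W_n)}\sum_{(x,h)\in\eta}\one_{W_n}(x)\,g(S_x\eta,h)
\]
has mean $\lambda$, and converges to $\lambda$ almost surely.
\end{theorem}

This is the ergodic theorem for random measures (Theorem 12.2.IV in \cite{DVJ}), applied to $\sum_{(x,h)\in\eta}g(S_x\eta,h)\delta_x$. This random measure inherits stationarity and ergodicity from $\eta$, and its intensity is $\lambda$ by the Mecke equation (Theorem 4.1 in \cite{LP}).

If every generator is given a score of mean one, the spatial average estimates $F$ itself. The next lemma follows from Theorem \ref{thm_ergodic} by the Glivenko-Cantelli argument, which is written out in Appendix \ref{app_proofs}.

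\begin{lemma}\label{lem_HT}
Let $g\geq0$ be measurable with $\EE\,g(\eta+\delta_{(0,h)},h)=1$ for all $h>0$, and put
\[
F_n^*(z):=\frac1{\nu_d(W_n)}\sum_{(x,h)\in\eta}\one_{W_n}(x)\one_{(0,z]}(h)\,g(S_x\eta,h).
\]
Then almost surely $\Vert F_n^*-F\Vert_R\to0$ for every $R>0$.
\end{lemma}

We come to the main step, which is deterministic. In both applications $H$ is the estimator, $H^*$ is its counterpart based on the true bias, and $r$ is the ratio of the estimated bias to the true bias.

\begin{lemma}[Comparison lemma]\label{lem_comparison}
Let $R,L>0$, $\varepsilon\geq0$ and $H,H^*\in\Fp$, and let $r:[0,R]\to\RR$ be continuous. Suppose that for every $z\in[0,R]$:
\begin{enumerate}
\item[(a)] $|H^*(z)-F(z)|\leq\varepsilon$;
\item[(b)] $|r(z)-1|\leq\varepsilon+L\int_0^z|H(t)-F(t)|\,\dd t$;
\item[(c)] $H(z)=\int_0^z r(h)^{-1}\,\dd H^*(h)$, provided that $r>0$ on $[0,z]$.
\end{enumerate}
Put $K:=2F(R)+2$. If $\varepsilon e^{KLR}<\frac12$, then $r\geq\frac12$ on $[0,R]$ and $\Vert H-F\Vert_R\leq Ke^{KLR}\varepsilon$.
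\end{lemma}

\begin{proof}
Let $u(z)$ be the right-hand side of (b). It is non-decreasing and absolutely continuous, with $u(0)=\varepsilon<\frac12$. Let $s$ be the largest point of $[0,R]$ with $u(s)\leq\frac12$. For $h\leq z\leq s$, (b) gives $r(h)\geq\frac12$ and $|r(h)^{-1}-1|\leq2u(z)$. Hence, by (c) and (a),
\begin{equation}\label{eq_key}
|H(z)-F(z)|\leq|H(z)-H^*(z)|+\varepsilon\leq2u(z)H^*(z)+\varepsilon\leq Ku(z),\qquad z\leq s,
\end{equation}
where the last step uses $H^*(z)\leq F(R)+\frac12$ and $\varepsilon\leq u(z)$. So $u'\leq KLu$ almost everywhere on $[0,s]$, which means that $e^{-KLz}u(z)$ is non-increasing there. It follows that $u(s)\leq\varepsilon e^{KLR}<\frac12$. By continuity of $u$ this forces $s=R$, and (\ref{eq_key}) gives the stated bound.
\end{proof}

\begin{theorem}[Consistency of $\hat F_n^0$]\label{thm_first}
Let $d\geq2$. Almost surely, $\Vert\hat F_n^0-F\Vert_R\to0$ for every $R>0$. In particular, almost surely $\hat F_n^0(z)\to F(z)$ simultaneously for all $z\geq0$.
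\end{theorem}

\begin{proof}
By (\ref{eq_void}), Lemma \ref{lem_HT} applies to $g(\psi,h)=\one\{0\in C((0,h),\psi)\}/p_F(h)$. For this score $\dd F_n^*=\dd\hat G_n/p_F$. Fix a realization for which the conclusion of that lemma holds, let $R>0$, and take
\[
H=\hat F_n^0,\qquad H^*=F_n^*,\qquad r=\frac{p_H}{p_F},\qquad L=\frac{c_R}{p_F(R)},\qquad\varepsilon=\varepsilon_n:=\Vert F_n^*-F\Vert_R.
\]
Condition (a) is trivial, (b) follows from (\ref{eq_lip}), and (c) is (\ref{eq_first}). Since $\varepsilon_n\to0$, while $K$ and $L$ do not depend on $n$, Lemma \ref{lem_comparison} gives $\Vert\hat F_n^0-F\Vert_R\leq Ke^{KLR}\varepsilon_n$ for all large $n$.
\end{proof}

\section{The estimator based on the volume-biased weight distribution}\label{sec_second}

\subsection{Definition of the estimator}

From now on $d=2$, so that $p_H(u)=\exp(-\pi\int_0^uH(t)\,\dd t)$ and $c_R=\pi$. For $H\in\Fp$ and $m>0$ put
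\[
m_H:=\int_0^\infty p_H(u)\,\dd u,\qquad q_{H,m}(z):=\pi\left(m-\int_0^zp_H(u)\,\dd u\right).
\]
The function $q_{H,m}$ is continuous and strictly decreasing. The constant $m_H$ is finite for non-zero $H$, because for all $a,u\geq0$,
\begin{equation}\label{eq_tail}
p_H(u)\leq\exp\big(-\pi H(a)(u-a)_+\big).
\end{equation}
The second estimator is computed from $\hat m_n:=m_{\hat F_n^0}$ and $\hat F_n^V:=\tilde F_n^V/T_n$, where
\[
\tilde F_n^V(z):=\frac1{\nu_2(W_n)}\sum_{(x,h)\in\eta}\one_{W_n}(x)\one_{(0,z]}(h)\,\nu_2\big(C((x,h),\eta)\big),\qquad T_n:=\lim_{z\to\infty}\tilde F_n^V(z).
\]
We shall see that almost surely $\hat m_n$ and $T_n$ lie in $(0,\infty)$ for all large $n$, and only such $n$ are considered. In Definition 12 of \cite{JJV}, $\hat F_n$ is the solution $H\in\Fp$ of
\begin{equation}\label{eq_second}
\hat F_n^V(z)=1-p_H(z)+H(z)\,q_{H,\hat m_n}(z)
\end{equation}
for all $z\geq0$. By Fubini's theorem,
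\begin{equation}\label{eq_fubini}
\int_0^z\big(q_{H,m}(h)-q_{H,m}(z)\big)\,\dd H(h)=\pi\int_0^zH(u)p_H(u)\,\dd u=1-p_H(z).
\end{equation}
Therefore (\ref{eq_second}) can be written as
\begin{equation}\label{eq_second_int}
\hat F_n^V(z)=\int_0^zq_{H,\hat m_n}(h)\,\dd H(h).
\end{equation}
For some inputs this equation has no solution in $\Fp$ on the whole half-line, see Remark \ref{rem_existence}. We therefore ask for slightly less. Every solution in the sense of \cite{JJV} satisfies the following definition, so our theorem includes theirs.

\begin{definition}[Second estimator]\label{def_second}
The estimator $\hat F_n$ is any $H\in\Fp$ which satisfies (\ref{eq_second}) at every $z$ with $q_{H,\hat m_n}(z)>0$.
\end{definition}

Such a function always exists. At the successive jump locations $h_1<h_2<\dots$ of $\hat F_n^V$, give $H$ the jump $\Delta\hat F_n^V(h_i)/q_{H,\hat m_n}(h_i)$, whose denominator is determined by the earlier jumps. If a denominator is not positive, stop and keep $H$ constant. Apart from the stopping rule, this is the recursion of \cite{JJV} in a different form.

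\begin{remark}\label{rem_existence}
Suppose that $\hat m_n=2$ and that $\hat F_n^V$ has jumps of size $\frac12$ at $1$ and at $3$. A solution $H\in\Fp$ of (\ref{eq_second_int}) must vanish on $[0,1)$ and satisfy $H(1)=1/(2\pi)$. It then stays constant until $q_{H,2}(z)=\pi(2e^{-(z-1)/2}-1)$ reaches zero, at $z=1+2\log2<3$. Hence $q_{H,2}(3)<0$, and $q_{H,2}(3)\Delta H(3)=\frac12$ is impossible.
\end{remark}

\subsection{Consistency}

The role of $p_F$ is now played by the positive, decreasing function
\[
q(h):=q_{F,m_F}(h)=\pi\int_h^\infty p_F(u)\,\dd u.
\]

\begin{lemma}\label{lem_area}
For $h>0$ we have $\EE\,\nu_2(C((0,h),\eta))=q(h)$. Moreover, $T_n\to1$ almost surely.
\end{lemma}

\begin{proof}
By (\ref{eq_void}) the mean area is $\int_{\RR^2}p_F(h+\Vert y\Vert^2)\,\dd y$, which equals $q(h)$ in polar coordinates. As in (\ref{eq_fubini}), $\int_0^\infty q\,\dd F=\pi\int_0^\infty F(u)p_F(u)\,\dd u=1$, since $p_F$ vanishes at infinity by (\ref{eq_tail}). Now apply Theorem \ref{thm_ergodic} to $g(\psi,h)=\nu_2(C((0,h),\psi))$.
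\end{proof}

The next lemma follows from Theorem \ref{thm_first} by dominated convergence, see Appendix \ref{app_proofs}.

\begin{lemma}\label{lem_m}
Almost surely, $\hat m_n\to m_F$.
\end{lemma}

\begin{theorem}[Consistency of $\hat F_n$]\label{thm_second}
Let $d=2$. Almost surely, for every $R>0$, $\hat F_n$ satisfies (\ref{eq_second}) on all of $[0,R]$ for large $n$, and $\Vert\hat F_n-F\Vert_R\to0$. In particular, almost surely $\hat F_n(z)\to F(z)$ simultaneously for all $z\geq0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem_area}, Lemma \ref{lem_HT} applies to $g(\psi,h)=\nu_2(C((0,h),\psi))/q(h)$. For this score $\dd F_n^*=\dd\tilde F_n^V/q$. Fix a realization for which the limits in Lemmas \ref{lem_HT}, \ref{lem_area} and \ref{lem_m} hold, let $R>0$, and take
\begin{gather*}
H=\hat F_n,\qquad H^*=\frac{F_n^*}{T_n},\qquad r=\frac{q_{H,\hat m_n}}{q},\qquad L=\frac{\pi^2R}{q(R)},\\
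\varepsilon=\varepsilon_n:=\Vert H^*-F\Vert_R+\frac{\pi|\hat m_n-m_F|}{q(R)}.
\end{gather*}
Then $\varepsilon_n\to0$, and (a) is trivial. By (\ref{eq_lip}), for $z\leq R$,
\[
|q_{H,\hat m_n}(z)-q(z)|\leq\pi|\hat m_n-m_F|+\pi^2R\int_0^z|H(t)-F(t)|\,\dd t,
\]
and division by $q(z)\geq q(R)$ gives (b). If $r>0$ on $[0,z]$, then (\ref{eq_second_int}) holds on $[0,z]$ by Definition \ref{def_second}. On this interval $r\,\dd H=\dd\hat F_n^V/q=\dd H^*$, which gives (c). For all large $n$, Lemma \ref{lem_comparison} now shows that $\Vert\hat F_n-F\Vert_R\leq Ke^{KLR}\varepsilon_n$. It also shows that $r>0$ on $[0,R]$, so that (\ref{eq_second}) holds there.
\end{proof}

\begin{remark}
Identifiability was not used, and it is the case $\varepsilon=0$, $H^*=F$ of Lemma \ref{lem_comparison}. Indeed, if $p_H\,\dd H=p_F\,\dd F$ on $(0,R]$, or if $q_{H,m_F}\,\dd H=q\,\dd F$ on $(0,R]$, then the lemma with $r=p_H/p_F$ or $r=q_{H,m_F}/q$ gives $H=F$ on $[0,R]$.
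\end{remark}

\appendix
\section{Proofs}\label{app_proofs}

\begin{proof}[Proof of Lemma \ref{lem_HT}]
For fixed $z>0$, apply Theorem \ref{thm_ergodic} to $g(\psi,h)\one\{h\leq z\}$ and to $g(\psi,h)\one\{h<z\}$. This gives $F_n^*(z)\to F(z)$ and $F_n^*(z-)\to F(z-)$ almost surely. For $k\in\NN$ choose $0=z_0<\dots<z_l=k$ with $F(z_j-)-F(z_{j-1})\leq1/k$ for all $j$. By monotonicity,
\[
\Vert F_n^*-F\Vert_k\leq\frac1k+\max_{1\leq j\leq l}\Big(|F_n^*(z_j)-F(z_j)|+|F_n^*(z_j-)-F(z_j-)|\Big).
\]
Hence, almost surely, $\limsup_n\Vert F_n^*-F\Vert_k\leq1/k$ for all $k\in\NN$. Given $R$, take $k\geq R$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_m}]
Fix a realization for which the conclusion of Theorem \ref{thm_first} holds. By (\ref{eq_lip}), $p_{\hat F_n^0}\to p_F$ pointwise. Choose $a$ with $F(a)>0$. For large $n$ we have $\hat F_n^0(a)\geq F(a)/2$, so by (\ref{eq_tail}) the integrable function $u\mapsto\exp(-\pi F(a)(u-a)_+/2)$ dominates $p_{\hat F_n^0}$. Dominated convergence gives $\hat m_n\to m_F$.
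\end{proof}

\begin{thebibliography}{99}

\bibitem{BGH}
C.~Bhattacharjee, A.~Gusakova and C.~Hirsch.
Functional central limit theorems for Laguerre tessellations.
arXiv:2610.06372, 2026.

\bibitem{DVJ}
D.~J. Daley and D.~Vere-Jones.
\emph{An Introduction to the Theory of Point Processes, Volume II}.
Springer, second edition, 2008.

\bibitem{FPY}
D.~Flimmel, Z.~Pawlas and J.~E. Yukich.
Limit theory for unbiased and consistent estimators of statistics of random tessellations.
\emph{J. Appl. Probab.}, 57:679--702, 2020.

\bibitem{GW}
A.~Gusakova and M.~in Wolde-L\"ubke.
Poisson-Laguerre tessellations.
arXiv:2407.01116, 2024.

\bibitem{HT}
D.~G. Horvitz and D.~J. Thompson.
A generalization of sampling without replacement from a finite universe.
\emph{J. Amer. Statist. Assoc.}, 47:663--685, 1952.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2018.

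\bibitem{Lautensack}
C.~Lautensack.
Fitting three-dimensional Laguerre tessellations to foam structures.
\emph{J. Appl. Stat.}, 35:985--995, 2008.

\bibitem{LZ}
C.~Lautensack and S.~Zuyev.
Random Laguerre tessellations.
\emph{Adv. Appl. Probab.}, 40:630--650, 2008.

\bibitem{MC}
I.~S. Molchanov and S.~N. Chiu.
Smoothing techniques and estimation methods for nonstationary Boolean models with applications to coverage processes.
\emph{Biometrika}, 87:265--283, 2000.

\bibitem{Tao}
T.~Tao.
\emph{Nonlinear Dispersive Equations: Local and Global Analysis}.
American Mathematical Society, 2006.

\bibitem{JJV}
T.~van~der Jagt, G.~Jongbloed and M.~Vittorietti.
Nonparametric inference for Poisson-Laguerre tessellations.
arXiv:2501.08810v1, 2025.

\bibitem{JJV2}
T.~van~der Jagt, G.~Jongbloed and M.~Vittorietti.
Inverting Poisson-Laguerre tessellations.
arXiv:2606.02065, 2026.

\end{thebibliography}

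\end{document}
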